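\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cAI}{\mathrm{cAI}}
\newcommand{\cR}{\mathrm{cAIC}_{\mathrm R}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\sd}{\mathrm{sd}}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{\bf A distribution-free conditional Akaike information criterion with minimax bias for mixed-effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a conditional Akaike information criterion that does not require a correct model for the responses or for the random effects. It assumes that the $n\ge2$ observations in a cluster are independent replicates given the true random effects, and it is a signed average of refits in which some observations are repeated. Under every response distribution, its bias per observation is at most $2^{1-n}$ times a Fourier norm of the fit. No statistic has a smaller constant. For smooth generalized linear mixed models with bounded responses, $T$ clusters and any random-effects design and covariance, the error per observation is $O\{(nT)^{-1/2}+2^{-n}\}$. Estimating the variance components and selecting the model cost a logarithmic factor. A lower bound shows that the parametric rate is attainable over this class precisely when $n$ exceeds $\frac12\log_2T$, up to terms of order $\log\log T$. Leave-one-out cross-validation needs $n$ of order $T^{1/3}$. With bounded clusters, the conditional Akaike information of the ordinary logistic mixed model is in general not identified.
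\end{abstract}

\noindent{\it Keywords:} Mixed-effects model; Model selection; Conditional likelihood; Misspecification; Cross-validation; Minimax bias

\section{Introduction}

A mixed-effects model combines a conditional likelihood $f(y|\theta,\Psi)$ for the data with a distribution $f(\Psi|\theta)$ for the random effects (REs). In applications both parts are approximations. Analysts compare several response distributions and several RE structures, and at most one of the response distributions can be correct.

When the aim is to predict new observations from the clusters already sampled, the natural measure of a candidate is the conditional Akaike information (cAI) of Vaida and Blanchard (2005). A conditional AIC (cAIC) estimates it by adding a bias correction to $-2\log f(y|\hat\theta,\hat\Psi)$. This correction usually grows with the number of clusters $T$. A small error in each cluster can therefore decide a comparison.

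Exact corrections are known for Gaussian, Poisson and exponential responses (Liang et al., 2008; Greven and Kneib, 2010; Lian, 2012; Saefken et al., 2014). Each relies on an identity specific to the true response distribution. Asymptotic corrections cover more families (Donohue et al., 2011; Yu and Yau, 2012; Wood et al., 2016), and Yu et al. (2018) gave one for misspecified generalized linear mixed models. Zheng et al. (2024) proposed a single trace formula for all response types and cluster sizes. They stressed that in practice clusters stay small while $T$ grows. They left open how cAI evaluation and model selection behave when the RE distribution or the likelihood is wrong.

We determine how accurately cAI can be evaluated when both may be wrong. The difficulty is that cAI involves $n+1$ observations from a cluster that supplies only $n$. Leave-one-out cross-validation avoids this by fitting to $n-1$ observations, which leaves a bias that decays polynomially in $n$. We instead fill the missing places by repeating observations, and give each repetition the weight $-1/2$. The bias then becomes $2^{1-n}$ times a matrix element of a unitary operator, whatever the response distribution. This yields three results.
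\begin{enumerate}
\item The bias per observation is at most $2^{1-n}$ times a Fourier norm of the fit (Theorem~\ref{t1}). In particular it is exponentially small for every fit that is Lipschitz in the cluster mean (Corollary~\ref{c1}).
\item The constant $2^{1-n}$ is the best possible for every $n$ and $T$ (Theorem~\ref{t2}).
\item For arbitrary RE designs and covariances, the criterion estimates the prediction loss uniformly over candidates and satisfies an oracle inequality (Theorem~\ref{t3}). The critical cluster size for the parametric rate is $\frac12\log_2T$ (Corollary~\ref{c2}).
\end{enumerate}

The closest earlier results assume a known conditional likelihood. Chen and Lei (2026) gave a Stein identity for the binomial distribution with a remainder of order $2^{-n}$. Davezies et al. (2021) used polynomial approximation to bound average effects in fixed-effects logit models, and found identified sets of exponentially small width. Beyhum et al. (2026) obtained rapidly vanishing bias for average effects in parametric panel models. Our lower bounds use the same Chebyshev and moment-matching arguments as this literature. The new point is that the Chebyshev constant for two-point responses is attained by one explicit statistic for all distributions at once. Jackknife, bootstrap and Taylor corrections instead draw their accuracy from smoothness of the target (Jiao et al., 2017; Chang and Kuchibhotla, 2026). Some structure in the fit is needed, as the hardness results of Luo and Barber (2024) for black-box algorithms indicate. The operator in our proof is the reflection about the mean of Grover (1996). Products of reflections are linked to Chebyshev polynomials in the theory of quantum walks (Szegedy, 2004).

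Sec.~\ref{s2} defines the criterion and gives the upper and lower bounds on its bias. Sec.~\ref{s3} works out three examples in closed form. Sec.~\ref{s4} treats correlated REs, estimated variance components and model selection, and Sec.~\ref{s5} concludes. Proofs are in the appendices.

\section{Methods}\label{s2}

\subsection{Notation and conditional AIC}

Cluster $t=1,\dots,T$ contains observations $y_t=(y_{t1},\dots,y_{tn_t})$, with $n_t\ge2$, in a measurable space $\mathcal Y$. Let $u$ denote the true REs. We assume that, given $u$, all observations are independent and those in cluster $t$ have a common law $P_t=P_t(\cdot|u)$. The distribution of $u$ is arbitrary, and $P_t$ need not belong to any candidate model. A cluster may be an age--year or space--time cell, and an observation may include covariates sampled at random within the cluster.

The fitting method is assumed to be symmetric in the observations of each cluster. For $z\in\mathcal Y^{n_t}$, replace $y_t$ by $z$, refit the model, and let $\ell_t(y^*;z)$ be $-2$ times the fitted conditional log-likelihood of a new observation $y^*$ from cluster $t$. The function $\ell_t$ also depends on the other clusters. All expectations below are assumed to exist.

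\begin{definition}
The conditional prediction loss and the conditional Akaike information are
\begin{equation}
L=\sum_{t=1}^Tn_t\int\ell_t(y^*;y_t)\,P_t(dy^*),\qquad \cAI=\E(L).
\end{equation}
\end{definition}

This cAI is that of Vaida and Blanchard (2005). Given $u$ and the other clusters, the bias correction owed to cluster $t$ is
\begin{equation}
\BC_t=n_t\,\E\{\ell_t(Y^*;Y_1,\dots,Y_{n_t})-\ell_t(Y_1;Y_1,\dots,Y_{n_t})\},
\end{equation}
where $Y^*,Y_1,\dots,Y_{n_t}$ are independent with law $P_t$. Thus $\cAI=\E\{-2\log f(y|\hat\theta,\hat\Psi)+\sum_t\BC_t\}$.

\subsection{Evaluation of conditional AIC}

Fix a cluster and drop the subscript $t$. Let $\mathcal C_j$ be the set of vectors $k=(k_1,\dots,k_j)$ of positive integers with sum $n$. For distinct indices $i=(i_0,i_1,\dots,i_j)$, let $z^{k,i}$ be the sample of size $n$ that contains $k_l$ copies of $y_{i_l}$ for $l=1,\dots,j$. It omits $y_{i_0}$. Define
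\begin{equation}\label{B}
\widehat{\BC}=-n\sum_{j=1}^{n-1}\Big(-\frac12\Big)^{n-j}\sum_{k\in\mathcal C_j}\ave_i\big\{\ell(y_{i_0};z^{k,i})-\ell(y_{i_1};z^{k,i})\big\},
\end{equation}
where the average is over all ordered tuples of distinct indices. The \emph{reflected} cAIC is
\begin{equation}\label{cR}
\cR=-2\log f(y|\hat\theta,\hat\Psi)+\sum_{t=1}^T\widehat{\BC}_t.
\end{equation}
It has no tuning parameter. For $n=2$ it uses two refits per cluster:
\[
\widehat{\BC}=\tfrac12\{\ell(y_2;y_1,y_1)-\ell(y_1;y_1,y_1)+\ell(y_1;y_2,y_2)-\ell(y_2;y_2,y_2)\}.
\]

We first consider fits for which
\begin{equation}\label{F}
\ell(y^*;z)=\ell_0(z)+\ell_1(y^*)+\int a_\omega(y^*)\prod_{i=1}^n\chi_\omega(z_i)\,\nu(d\omega),\qquad|\chi_\omega|\equiv1.
\end{equation}
Here $\nu$ is a measure, $a_\omega$ and $\chi_\omega$ are complex valued, and the integral converges absolutely for each $y^*$. For example, suppose that the fit depends on the cluster through a total $\sum_is(z_i)\in\mathbb R^d$. An absolutely convergent Fourier expansion in that total has the form (\ref{F}), with $\chi_\omega=\exp(\mathrm i\,\omega^\top s)$. The representation may depend on the other clusters. Write $\sd_P(a)=(\int|a-\int a\,dP|^2dP)^{1/2}$.

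\begin{theorem}\label{t1}
Assume (\ref{F}). For every law $P$ of the observations in the cluster, given $u$ and the other clusters,
\begin{equation}\label{bias}
|\E(\widehat{\BC})-\BC|\le n\,2^{1-n}\int\sd_P(a_\omega)\,\nu(d\omega).
\end{equation}
Moreover, for every sample,
\begin{equation}\label{size}
|\widehat{\BC}|\le3n^{3/2}\int\ave_{p\ne q}|a_\omega(y_p)-a_\omega(y_q)|\,|\chi_\omega(y_p)-\chi_\omega(y_q)|\,\nu(d\omega).
\end{equation}
\end{theorem}

The proofs are in Appendices~\ref{aA} and~\ref{aB}. Summing (\ref{bias}) over clusters and taking expectations bounds $|\E(\cR)-\cAI|$. The constants do not depend on $P$, on $d$, or on the dependence among the REs. Bound (\ref{size}) is needed because the absolute weights in (\ref{B}) have a sum of order $n(3/2)^n$. It shows that these weights cancel in every sample, so that only a polynomial factor remains.

The next result replaces (\ref{F}) by conditions that can be checked directly (see Appendix~\ref{aC}).

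\begin{corollary}\label{c1}
There is an absolute constant $C$ such that the following bounds hold.

(a) Let $\mathcal Y\subset\mathbb R$ and $\ell(y^*;z)=\ell_0(z)+\ell_1(y^*)-2y^*F(\bar z)$, where $\bar z$ is the mean of $z$ and $F$ is Lipschitz. Then
\[
|\E(\widehat{\BC})-\BC|\le Cn^22^{-n}\,\mathrm{Lip}(F)\,\{\E(Y-\E Y)^4\}^{1/2}.
\]

(b) Let the candidate have one RE $\Psi_t$ per cluster, with $\Psi\sim N(0,K)$ for a given positive definite $K$, and let $\hat\Psi$ be the posterior mode. Suppose that $-\log f(y|\Psi_t)=\rho(y,\Psi_t)$ is convex and differentiable in $\Psi_t$, with derivative bounded by $B$ in absolute value. Then
\[
|\E(\widehat{\BC}_t)-\BC_t|\le CB^2K_{tt}\,n_t^3\,2^{-n_t}.
\]
\end{corollary}

Part (a) allows unbounded responses and needs only one bounded derivative of the fit. Consider a generalized linear mixed model with given $\theta$ and $-\log f(y|\eta)=b(\eta)-y\vartheta(\eta)$, up to a function of $y$. Suppose that this is convex in $\eta$ and that $|\vartheta'|\le\kappa$. Implicit differentiation of the posterior mode gives $\mathrm{Lip}(F)\le\kappa^2n_tK_{tt}$, where $K$ is the modeled covariance of the linear predictors. This covers the Gaussian, Poisson, logistic and negative binomial models with any RE covariance. Part (b) needs no sufficient statistic. It includes logistic regression with arbitrary covariates sampled within clusters.

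Formula (\ref{B}) uses fewer than $4^n$ refits. In a large cluster it can be applied to $n'$ of the observations, with the others left in the fit, and multiplied by $n/n'$. Theorem~\ref{t1} then applies with $n'$ in place of $n$, conditionally on the remaining observations.

\subsection{Limits on any evaluation}

The lower bounds allow any integrable statistic $\hat C$ computed from all $T$ clusters, with full knowledge of the fitting method. Let $\Delta^nh(0)=\sum_{s=0}^n(-1)^{n-s}\binom nsh(s)$.

\begin{theorem}\label{t2}
Let all clusters have size $n$. In each of the following cases, there are two true models with independent and identically distributed clusters that give the same law of $y$. Under at least one of the two, $\hat C$ satisfies the stated bound.

(a) For $\mathcal Y=\{-1,1\}$ and $\ell_t(y^*;z)=y^*z_1\cdots z_n$,
\[
|\E(\hat C)-\cAI|\ge n\,2^{1-n}\sum_{t=1}^T\E\{\sd_{P_t}(Y)\}>0 .
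\]

(b) For $\mathcal Y=\{0,1\}$ and $\ell_t(y^*;z)=\ell_0(s)+\ell_1(y^*)-2y^*h(s)$, where $s=\sum_iz_i$,
\begin{equation}\label{low}
\E|\hat C-L|\ge|\E(\hat C)-\cAI|\ge nT\,4^{-n}|\Delta^nh(0)|.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{aD}. Up to an additive constant, the loss in (a) is that of a Gaussian candidate with unit variance and fitted mean $-\frac12\prod_iz_i$. It satisfies (\ref{F}) with $a(y)=\chi(y)=y$, and the lower bound equals the sum over clusters of the upper bound (\ref{bias}). Hence $2^{1-n}$ is the exact minimax constant. Pooling information across clusters cannot improve it.

\section{Examples}\label{s3}

\subsection{Gaussian candidate with a wrong variance}\label{s31}

Let the candidate have variance one, and let the fitted mean of a cluster be $\lambda\bar z$ plus terms from the other clusters. If the true variance is $\sigma^2$, then $\BC=2\lambda\sigma^2$. A trace formula computed from the candidate likelihood assigns $2\lambda$ to this cluster. Its total error is of order $T$, however large $n$ is. Eq.~(\ref{id}) in Appendix~\ref{aA} gives
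\[
\E(\widehat{\BC})=2\lambda\sigma^2\{1-2^{1-n}\,1(n\text{ odd})\}.
\]
For even $n$, the reflected criterion is therefore exactly unbiased for linear fits.

When $\lambda=1$ and the clusters are fitted separately, leave-one-out cross-validation has total bias $T\sigma^2/(n-1)$. This is $O\{(nT)^{1/2}\}$ only if $n$ is at least of order $T^{1/3}$.

\subsection{Logistic model with Gaussian random intercepts}

With intercept $\beta$ and RE variance $\sigma^2$ given, the fitted logit is $h(s)=H(s+\beta/\sigma^2)$. Here $H$ is the inverse of $\eta\mapsto n/(1+e^{-\eta})+\eta/\sigma^2$, so it is real analytic and $0<H'<\sigma^2$.

If $\Delta^nH$ vanished identically, then $k\mapsto H'(s+k)$ would be a bounded polynomial on the integers, and hence constant. This is impossible because $H'\to\sigma^2$ at infinity. Thus, for every $n$ and $\sigma^2$, we have $\Delta^nh(0)\ne0$ except at isolated values of $\beta$.

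By (\ref{low}), every criterion then has worst-case bias of order at least $T$ when $n$ is fixed. This happens even though the conditional likelihood is correct. In particular, at least with $\theta$ held fixed, no formula can have the $O(1/n_t)$ remainder sought by Zheng et al. (2024) for all true RE distributions.

\subsection{Beta-binomial model}

A $\mathrm{Beta}(1,2)$ distribution for the success probabilities gives the fitted logit $h(s)=\log\{(1+s)/(2+n-s)\}$. Put $I_\alpha=\int_0^\infty(1-e^{-r})^ne^{-\alpha r}\,dr/r$. The formula $\log x=\int_0^\infty(e^{-r}-e^{-rx})\,dr/r$ gives $\Delta^nh(0)=(-1)^{n-1}I_1+I_2$. Therefore
\[
|\Delta^nh(0)|\ge\int_0^\infty(1-e^{-r})^{n+1}e^{-r}\,\frac{dr}r\ge\frac{c}{n\log n}
\]
for an absolute $c>0$, as is seen by restricting to $\log n\le r\le1+\log n$. Every criterion has worst-case error at least $cT4^{-n}/\log n$. For this standard model, an error of order $(nT)^{1/2}$ already requires $n\ge\{1/4-o(1)\}\log_2T$.

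\section{Model selection with correlated random effects}\label{s4}

Selection requires control of the fluctuations of $\cR$ as well as its bias. Let the responses lie in $[0,1]$, let all clusters have size $n$, and let $x_t$ be the mean of cluster $t$. Consider candidates with
\begin{equation}\label{glmm}
-2\log f(y|\eta_t)=2\rho(y,\eta_t)+c(y),\qquad\rho(y,\eta)=b(\eta)-y\vartheta(\eta),\qquad\eta=o+Z\Psi .
\end{equation}
The fit $\hat\eta(x)$ is obtained by minimizing $n\sum_t\rho(x_t,\eta_t)+\frac12\Psi^\top S\Psi$. The matrix $Z$ and the positive semidefinite matrix $S$ are arbitrary and of any dimension. Zero blocks of $S$ represent fixed effects. Nested, crossed, autoregressive and spatiotemporal structures are all included.

Let $\mathcal M(\kappa)$ be the class of such candidates with $b,\vartheta\in C^7$ for which
\begin{equation}\label{cond}
\rho_{\eta\eta}\ge1/\kappa\ \text{ on }[0,1]\times\mathbb R,\qquad
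|b'(0)|,\ |\vartheta(0)|,\ |o_t|,\ |c|,\ |\vartheta'|,\ |b^{(k)}|,\ |\vartheta^{(k)}|\le\kappa\quad(2\le k\le7).
\end{equation}
We do not require $f$ to integrate to one, so quasi-likelihoods are allowed.

The Gaussian likelihood satisfies (\ref{cond}). The logistic likelihood, and the Poisson, negative binomial, gamma and Tweedie likelihoods with log link, satisfy it on any bounded range of $\eta$ after the responses are rescaled. For the last two, nonzero responses must be bounded away from zero. Outside that range we continue $\rho$ smoothly to a quadratic. This changes a fit only when a fitted predictor leaves the range.

Let $\mathcal F\subset\mathcal M(\kappa)$ be a family of candidates. Each value of the variance components and the dispersion counts as a separate candidate. Call two candidates \emph{close} if their functions $c(y)$, $b\{\hat\eta_t(x)\}$ and $\vartheta\{\hat\eta_t(x)\}$ differ by at most $(nT)^{-4}$, uniformly in $y$, $x$ and $t$. Let $M$ be the size of a finite subfamily to which every member of $\mathcal F$ is close. For a finite list, $M$ can be its length. If these functions are Lipschitz in a bounded $p$-dimensional $\theta$, with constant polynomial in $nT$, then one can take $\log M=O\{p\log(nT)\}$.

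\begin{theorem}\label{t3}
There is a constant $C$, depending only on $\kappa$, with the following property. For all laws $P_1,\dots,P_T$ on $[0,1]$ and all $\delta\in(0,1)$, with probability at least $1-\delta$ given $u$,
\begin{equation}\label{unif}
\sup_{m\in\mathcal F}|\cR(m)-L(m)|\le\varepsilon:=C\Big[nT\,2^{-n}+\{nT\log(2M/\delta)\}^{1/2}\Big].
\end{equation}
On this event, any minimizer $\hat m$ of $\cR$ satisfies $L(\hat m)\le\inf_{m\in\mathcal F}L(m)+2\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{aE}. Because (\ref{unif}) is uniform, $\theta$ may be estimated by any method, including the Laplace approximation to the marginal likelihood, and then held fixed in the refits. Integrating (\ref{unif}) shows that the resulting criterion estimates the cAI of the whole procedure with bias at most $C[nT2^{-n}+\{nT\log(2M)\}^{1/2}]$. The estimator of $\theta$ need not be continuous, and it may lie on a boundary.

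To state the optimal rate, define
\[
\mathcal R(n,T)=\sup_{m\in\mathcal M(\kappa)}\ \inf_{\hat C}\ \sup\ \frac{\E|\hat C-L(m)|}{nT},
\]
where the inner supremum is over all true models with responses in $[0,1]$.

\begin{corollary}\label{c2}
If $\kappa$ exceeds an absolute constant, there are $c,C>0$, depending only on $\kappa$, such that for all $n\ge2$ and $T\ge1$,
\[
c\{(nT)^{-1/2}+n^{-6}2^{-n}\}\le\mathcal R(n,T)\le C\{(nT)^{-1/2}+2^{-n}\}.
\]
The upper bound is attained by $\cR$. As $T\to\infty$, the quantity $(nT)^{1/2}\mathcal R(n,T)$ is bounded if $n\ge\frac12\log_2T+\log_2\log_2T$, and it diverges if $n\le\frac12\log_2T-6\log_2\log_2T$.
\end{corollary}

The proof is in Appendix~\ref{aF}. Above the threshold, cAI can be evaluated at the parametric rate without any knowledge of the response distribution or the RE distribution.

\section{Conclusion}\label{s5}

Eq.~(\ref{cR}) is a single cAIC formula that remains valid when the likelihood, the mean structure and the RE distribution are all wrong. Each additional replicate halves its worst-case bias per observation, and no method does better. With clusters of fixed size, a bias proportional to $T$ cannot be avoided in general. Clusters of logarithmic size are enough to make it negligible.

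The results have several limits. The method needs replicates within clusters, and it needs refits. Theorem~\ref{t3}, unlike Theorem~\ref{t1} and Corollary~\ref{c1}, assumes bounded responses, equal cluster sizes and the curvature condition (\ref{cond}). The two sides of Corollary~\ref{c2} differ by a factor $n^6$ in the exponential term. For very small clusters the guarantee is modest; for $n=3$ the relative bias in Sec.~\ref{s31} is $25\%$. A criterion based on a correct likelihood may then be more accurate. We have not carried out a simulation study, and a numerical comparison in that range would be useful.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

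Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, Y. and L. Lei (2026). Compound estimation for binomials. arXiv:2512.25042.

Davezies, L., X. D'Haultf{\oe}uille and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Donohue, M. C., R. Overholser, R. Xu and F. Vaida (2011). Conditional Akaike information under generalized linear and proportional hazards mixed models. \emph{Biometrika} 98, 685--700.

Greven, S. and T. Kneib (2010). On the behaviour of marginal and conditional AIC in linear mixed models. \emph{Biometrika} 97, 773--789.

Grover, L. K. (1996). A fast quantum mechanical algorithm for database search. \emph{Proc. 28th ACM Symposium on Theory of Computing}, 212--219.

Jiao, J., Y. Han and T. Weissman (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

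Lian, H. (2012). A note on conditional Akaike information for Poisson regression with random effects. \emph{Electron. J. Statist.} 6, 1--9.

Liang, H., H. Wu and G. Zou (2008). A note on conditional AIC for linear mixed-effects models. \emph{Biometrika} 95, 773--778.

Luo, Y. and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Saefken, B., T. Kneib, C.-S. van Waveren and S. Greven (2014). A unifying approach to the estimation of the conditional Akaike information in generalized linear mixed models. \emph{Electron. J. Statist.} 8, 201--225.

Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. \emph{Proc. 45th IEEE Symposium on Foundations of Computer Science}, 32--41.

Vaida, F. and S. Blanchard (2005). Conditional Akaike information for mixed-effects models. \emph{Biometrika} 92, 351--370.

Wood, S. N., N. Pya and B. S\"afken (2016). Smoothing parameter and model selection for general smooth models. \emph{J. Amer. Statist. Assoc.} 111, 1548--1563.

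Yu, D. and K. K. W. Yau (2012). Conditional Akaike information criterion for generalized linear mixed models. \emph{Comput. Statist. Data Anal.} 56, 629--644.

Yu, D., X. Zhang and K. K. W. Yau (2018). Asymptotic properties and information criteria for misspecified generalized linear mixed models. \emph{J. R. Statist. Soc. B} 80, 817--836.

Zheng, N., N. G. Cadigan and J. T. Thorson (2024). A unifying theory for the evaluation of conditional Akaike information for mixed-effects models. arXiv:2411.14185.
\par}

\begin{appendices}

\section{Derivation of Eq.~(\ref{bias})}\label{aA}

Define a signed measure on $\mathcal Y^n$ by
\[
\Lambda(dz)=P(dz_1)\prod_{i=2}^n\Big(P-\frac12\delta_{z_{i-1}}\Big)(dz_i).
\]
Its total variation is at most $(3/2)^{n-1}$. In the expansion of the product, each $z_i$ is either a fresh draw from $P$ or a copy of $z_{i-1}$. The terms with $j$ fresh draws are indexed by their run lengths $k\in\mathcal C_j$, and each has weight $(-1/2)^{n-j}$.

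Integrate $n\{\ell(y^*;z)-\ell(z_1;z)\}$ against $P(dy^*)\Lambda(dz)$. The term $j=n$ is $\BC$. By (\ref{B}), the terms $j<n$ sum to $-\E(\widehat{\BC})$. Hence, for any loss,
\begin{equation}\label{id}
\BC-\E(\widehat{\BC})=n\iint\{\ell(y^*;z)-\ell(z_1;z)\}\,P(dy^*)\,\Lambda(dz).
\end{equation}

The functions $\ell_0$ and $\ell_1$ contribute zero to both $\BC$ and $\widehat{\BC}$. By linearity it suffices to take $\ell(y^*;z)=a(y^*)\prod_i\chi(z_i)$. On complex $L^2(P)$, let $U$ be multiplication by $\chi$, and let
\[
Rf=2\int f\,dP-f .
\]
Both operators are unitary: $|\chi|=1$, and $R$ is the reflection in the constant functions. Integrating $f(z_i)$ against $P-\frac12\delta_{z_{i-1}}$ gives $\frac12(Rf)(z_{i-1})$. Integrating out $z_n,\dots,z_2$ in turn therefore yields
\begin{equation}\label{op}
\BC-\E(\widehat{\BC})=n\,2^{1-n}\int\Big(\int a\,dP-a\Big)\,U(RU)^{n-1}1\;dP .
\end{equation}
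Since $\|U(RU)^{n-1}1\|_2=1$, the Cauchy--Schwarz inequality gives (\ref{bias}). \hfill$\square$

\section{Derivation of Eq.~(\ref{size})}\label{aB}

Again take $\ell=a(y^*)\prod_i\chi(z_i)$. Put $a_p=a(y_p)$, $\chi_p=\chi(y_p)$ and $g_p(w)=w\chi_p/(1-w\chi_p)$. Write $[w^n]$ for the coefficient of $w^n$, and $e_r$ for the elementary symmetric polynomial of degree $r$. The sum over $k\in\mathcal C_j$ in (\ref{B}) equals
\[
[w^n]\ave_i\,(a_{i_0}-a_{i_1})\,g_{i_1}\cdots g_{i_j}
=[w^n]\ave_{p\ne q}\frac{(a_p-a_q)(g_q-g_p)}2\,\frac{e_{j-1}(g_l:l\ne p,q)}{\binom{n-2}{j-1}},
\]
where we symmetrized in $i_0$ and $i_1$. Using $\binom{n-2}r^{-1}=(n-1)\int_0^1s^r(1-s)^{n-2-r}ds$ and summing over $j$, we obtain
\begin{gather*}
\widehat{\BC}=n(n-1)\Big(-\frac12\Big)^n\ave_{p\ne q}\,(a_p-a_q)\int_0^1J_{pq}(s)\,ds,\\
J_{pq}(s)=[w^n]\,(g_q-g_p)\prod_{l\ne p,q}(1-s-2sg_l).
\end{gather*}

Put $r_s=\{(1-s)/(1+s)\}^{1/2}$. Then
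\[
1-s-2sg_l(w)=(1+s)\,\frac{r_s^2-w\chi_l}{1-w\chi_l}.
\]
On the circle $|w|=r_s$ we have $|r_s^2-w\chi_l|=r_s|1-w\chi_l|$. Each factor therefore has constant modulus $(1+s)r_s\le1$ there, and it has modulus at most one inside the circle. Also,
\[
g_q-g_p=\frac{w(\chi_q-\chi_p)}{(1-w\chi_p)(1-w\chi_q)} .
\]
By the Cauchy--Schwarz inequality, its mean modulus on $|w|=r<1$ is at most $r|\chi_q-\chi_p|/(1-r^2)$.

Apply Cauchy's formula on the circle of radius $r_s$ when $s\ge1/2$, and of radius $3^{-1/2}$ when $s<1/2$. This gives
\[
|J_{pq}(s)|\le|\chi_q-\chi_p|\times
\begin{cases}(1+s)^{n-1}\{2/(1-s)\}^{1/2},&s\ge1/2,\\[2pt]\frac32\,3^{(n-1)/2},&s<1/2.\end{cases}
\]
Since $(1+s)/2\le e^{-(1-s)/2}$,
\[
2^{-n}\int_0^1|J_{pq}(s)|\,ds\le|\chi_q-\chi_p|\Big\{\Big(\frac\pi{n-1}\Big)^{1/2}+\frac38\Big(\frac{\sqrt3}2\Big)^{n-1}\Big\}\le\frac{3\,|\chi_q-\chi_p|}{(n-1)^{1/2}} .
\]
Multiplying by $n(n-1)$ and integrating over $\omega$ proves (\ref{size}). \hfill$\square$

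\section{Proof of Corollary~\ref{c1}}\label{aC}

(a) Extend $F$ to $\mathbb R$ with the same Lipschitz constant. After an affine change of variable, assume $\E Y=0$ and $\E Y^4=1$; the degenerate case is trivial. By (\ref{id}),
\[
\BC-\E(\widehat{\BC})=2n\,2^{1-n}\int F\,d\lambda,
\]
where $\lambda$ is the image of $2^{n-1}z_1\Lambda(dz)$ under $z\mapsto\bar z$. As in (\ref{op}), the Fourier transform of $\lambda$ is $\Pi(\zeta)=\E\{Yf_n(Y)\}$. Here $f_1=U1$, $f_{k+1}=URf_k$, and $U$ is multiplication by $e^{\mathrm i\zeta y/n}$. We have $\Pi(0)=0$, and $\lambda$ has a finite first moment. Hence $|\int F\,d\lambda|\le\mathrm{Lip}(F)\|G\|_1$, where $G$ is the distribution function of $\lambda$. The Fourier transform of $G$ is a unimodular constant times $\Pi(\zeta)/\zeta$.

In $L^p(P)$ with $p\ge2$, we have $\|Rf\|_p\le\|f\|_p+2\|f\|_2$. Since $\|f_k\|_2=1$, it follows that $\|f_k\|_\infty\le2n$ for $k\le n$. With dots denoting derivatives in $\zeta$,
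\[
\dot f_{k+1}=\frac{\mathrm iy}nf_{k+1}+UR\dot f_k,\qquad
\ddot f_{k+1}=-\frac{y^2}{n^2}f_{k+1}+\frac{2\mathrm iy}nUR\dot f_k+UR\ddot f_k .
\]
Summing the increments gives, in turn, $\|\dot f_k\|_2\le2n$, $\|\dot f_k\|_4\le6n^2$ and $\|\ddot f_k\|_2\le Cn^2$. Thus $|\Pi|\le1$, $|\dot\Pi|\le2n$ and $|\ddot\Pi|\le Cn^2$. Consequently
\[
|\Pi/\zeta|\le\min(2n,1/|\zeta|),\qquad|(\Pi/\zeta)'|\le\min(Cn^2,4n/|\zeta|).
\]
Plancherel's theorem gives $\|G\|_2^2\le Cn$ and $\|xG\|_2^2\le Cn^3$. By the Cauchy--Schwarz inequality with weight $n^2+x^2$, we obtain $\|G\|_1\le Cn$.

(b) Write $n=n_t$. Take the negative log-joint likelihood without the data of cluster $t$, and let $q(w)$ be its minimum over the other REs when $\Psi_t=w$. The function $\Psi^\top K^{-1}\Psi-\Psi_t^2/K_{tt}$ is convex. Hence $q$ is differentiable and $q'$ has slope at least $1/K_{tt}$. The mode $\hat\Psi_t$ is the zero of the increasing function
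\[
X(w)=\sum_i\rho'(z_i,w)+q'(w).
\]
It lies in an interval $[w_0,w_1]$ of length $2nBK_{tt}$ that does not depend on $z$. Therefore
\[
\ell(y^*;z)=2\rho(y^*,w_0)+2\int_{w_0}^{w_1}\rho'(y^*,w)\,1\{X(w)<0\}\,dw .
\]

Put $\epsilon=nB3^{-n}$. Replace the indicator by $\Theta\{X(w)\}$, where $\Theta$ equals one below $-\epsilon$, equals zero above $\epsilon$, and is linear in between. The set $\{w:|X(w)|\le\epsilon\}$ has length at most $2\epsilon K_{tt}$, so $\ell$ changes by at most $4B\epsilon K_{tt}$. By (\ref{id}), the bias changes by at most $Cn^2B^2K_{tt}2^{-n}$.

For each $w$, expand $s\mapsto\Theta\{s+q'(w)\}$ in a cosine series on $[-nB,nB]$. Its $k$th coefficient is at most $C\min(1/k,3^n/k^2)$ in absolute value, so the coefficients have absolute sum at most $Cn$. Substituting $s=\sum_i\rho'(z_i,w)$ gives the form (\ref{F}) with $\int\sd_P(a_\omega)\,\nu(d\omega)\le Cn^2B^2K_{tt}$. Now apply (\ref{bias}). \hfill$\square$

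\section{Proof of Theorem~\ref{t2}}\label{aD}

For nodes $\mu_0>\dots>\mu_{n+1}$, the divided-difference weights $\prod_{l\ne j}(\mu_j-\mu_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $n$. Normalize their positive and negative parts to probability measures $G_+$ and $G_-$. These are supported on the even and the odd nodes, and they share their first $n$ moments.

Draw the cluster means independently from $G_+$ or from $G_-$. Each outcome of $n$ binary observations has a probability that is a polynomial of degree at most $n$ in the mean. The law of $y$, and hence $\E(\hat C)$, is therefore the same in the two models.

(a) Take $\mu_0=1$, $\mu_{n+1}=-1$ and $\mu_j=\cos\{(2j-1)\pi/(2n)\}$ for $1\le j\le n$. The function defined by $p(\cos\phi)=-2^{1-n}\sin\phi\,\sin n\phi$ is a monic polynomial of degree $n+1$. It satisfies $p(\mu_j)=(-1)^j2^{1-n}(1-\mu_j^2)^{1/2}$. Since $\cAI_\pm=nT\int\mu^{n+1}dG_\pm$,
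\[
\cAI_+-\cAI_-=nT\int p\,d(G_+-G_-)=nT\,2^{1-n}\int(1-\mu^2)^{1/2}\,d(G_++G_-).
\]
The right side is the sum of the two asserted bounds, because $\sd(Y)=(1-\mu^2)^{1/2}$. The triangle inequality completes the proof.

(b) Take $\mu_j=[1+\cos\{j\pi/(n+1)\}]/2$. At these nodes, the monic Chebyshev polynomial of degree $n+1$ on $[0,1]$ equals $(-1)^j2^{-2n-1}$. Hence $\int\mu^{n+1}d(G_+-G_-)=4^{-n}$. For a binomial total $s$,
\[
\E h(s)=\sum_j\binom nj\Delta^jh(0)\,\mu^j .
\]
The expected loss of a cluster is thus a polynomial in $\mu$ of degree at most $n+1$, in which $\mu^{n+1}$ has coefficient $-2n\Delta^nh(0)$. It follows that $|\cAI_+-\cAI_-|=2nT4^{-n}|\Delta^nh(0)|$, which proves (\ref{low}).

If bounded true logits are wanted, contract the nodes toward $1/2$ by a factor $\gamma<1$. This multiplies the bound by $\gamma^{n+1}$. \hfill$\square$

\section{Proof of Theorem~\ref{t3}}\label{aE}

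We condition on $u$. Constants $C$ depend only on $\kappa$, and $\|\cdot\|$ is the Euclidean or operator norm. We use the following inequality (Boucheron et al., 2013, Theorem 6.7, applied to $\Phi$ and to $-\Phi$). Let $\Phi$ be a function of independent variables, and let $D_j\Phi$ be the supremum of the absolute changes produced by altering the $j$th variable from its current value. If $\sum_j(D_j\Phi)^2\le v$ at every point, then
\begin{equation}\label{blm}
\Pr(|\Phi-\E\Phi|>s)\le2\exp\{-s^2/(2v)\}.
\end{equation}

\subsection*{Response of the fit to one cluster}

Fix a candidate. Absorb the factor $1/n$ into $S$, and remove the common kernel of $Z$ and $S$. A \emph{state} is any $\xi=(x,\eta)\in[0,1]^T\times\mathbb R^T$, with components $\xi_j=(x_j,\eta_j)$. Put
\[
W(\xi)=\mathrm{diag}\{\rho_{\eta\eta}(\xi_j)\},\qquad A(\xi)=Z\{Z^\top W(\xi)Z+S\}^{-1}Z^\top .
\]
Then $0\preceq A\preceq W^{-1}\preceq\kappa I$, and
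\begin{equation}\label{res}
A(\xi')=A(\xi)-A(\xi)\{W(\xi')-W(\xi)\}A(\xi').
\end{equation}

For $x_t+\tau\in[0,1]$, define
\[
V_t(\tau;\xi)=\min_{w,\ v=Zw}\Big[\sum_j\big\{\rho(x_j+\tau1_{j=t},\eta_j+v_j)-\rho(\xi_j)-\rho_\eta(\xi_j)v_j\big\}+\tfrac12w^\top Sw\Big].
\]
Let $v_t(\tau)=(v_{tj})_j$ be the minimizing $v$, so that $v_t(0)=0$. Let $e_t$ be the $t$th unit vector, and put $\xi^t=(x+\tau e_t,\eta+v_t)$ and $A_t=A(\xi^t)$. Differentiating the first-order condition gives
\begin{equation}\label{ode}
\partial_\tau v_t=\vartheta'(\eta_t+v_{tt})\,A_te_t .
\end{equation}
Write $F_t(\sigma;x_{-t})=\vartheta\{\hat\eta_t(\sigma,x_{-t})\}$. At a fitted state, where $\eta=\hat\eta(x)$, the first-order condition for $\hat\eta$ and the envelope theorem give
\begin{equation}\label{env}
\eta+v_t(\tau)=\hat\eta(x+\tau e_t),\qquad F_t(x_t+\tau;x_{-t})=-\partial_\tau V_t(\tau;\xi).
\end{equation}

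The next lemma perturbs each cluster separately, by its own amount. It is the reason why no assumption on $Z$ or $S$ is needed.

\begin{lemma}\label{l1}
For any state and any admissible $\tau_1,\dots,\tau_T$, put $d_{tj}=1_{j=t}+\sum_{l=0}^3|\partial_\tau^lv_{tj}(\tau_t)|$. Then
\[
\max_t\sum_jd_{tj}^2\le C,\qquad\max_j\sum_td_{tj}^2\le C,\qquad
\sum_{t:\,\tau_t\ne0}\frac{\{\gamma^\top v_t(\tau_t)\}^2}{\tau_t^2}\le C\|\gamma\|^2\quad(\gamma\in\mathbb R^T).
\]
\end{lemma}

\noindent\emph{Proof.} Call an array $(m_{tj})$ \emph{summable} if its absolute row and column sums are at most $C$. For $\lambda\in[0,1]$, evaluate $v_t$ and $A_t$ at $\lambda\tau_t$, and put
\[
N(\lambda)=\max_j\sum_t(1_{j=t}+|v_{tj}|)^2 .
\]
By (\ref{ode}), $\|v_t\|\le C$.

Let $m$ be summable, with rows $m_t$. Put $g_t=A_tm_t$ and $G=\max_j\sum_tg_{tj}^2$, and note that $\|g_t\|\le C$. By (\ref{res}), $g_t=A(\xi)\tilde m_t$, where
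\[
|\tilde m_{tj}|\le|m_{tj}|+C(1_{j=t}+|v_{tj}|)\,|g_{tj}| .
\]
The absolute row sums of $\tilde m$ are at most $C$, and its absolute column sums are at most $C\{1+(NG)^{1/2}\}$. The Cauchy--Schwarz inequality gives $g_{tk}^2\le C\sum_jA(\xi)_{kj}^2|\tilde m_{tj}|$. Summing over $t$ and using $\sum_jA(\xi)_{kj}^2\le\kappa^2$, we get $G\le C\{1+(NG)^{1/2}\}$. Hence $G\le C(1+N)$.

Taking $m_t=e_t$ and integrating (\ref{ode}) gives $N(\lambda)\le C+C\int_0^\lambda N$. By Gronwall's inequality, $N\le C$. For every summable $m$, it follows that $(g_{tj}^2)$ and $\tilde m$ are summable.

Now differentiate the first-order condition $l$ times, for $l\le3$. This gives $\partial_\tau^lv_t=A_tm_t^{(l)}$. The vector $m_t^{(l)}$ is a sum of bounded multiples of $e_t$ and of componentwise products of at least two lower derivatives of $v_t$, with bounded coefficients. By induction and the Cauchy--Schwarz inequality, $m^{(l)}$ is summable. This proves the first two bounds.

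Finally, integrating (\ref{ode}) shows that $v_t(\tau_t)=\tau_tA(\xi)\bar m_t$ with $\bar m$ summable. A summable array has operator norm at most $C$, which proves the third bound. \hfill$\square$

\begin{lemma}\label{l2}
Let $\nabla$ denote differentiation with respect to the state. At $\tau=\tau_t$, for $l\le3$ and $h=(h_j)\in(\mathbb R^2)^T$,
\[
\|\partial_\tau^l\nabla_{\xi_j}V_t\|\le Cd_{tj}^2,\qquad|\partial_\tau^l\nabla^2V_t[h,h]|\le C\sum_jd_{tj}^2\|h_j\|^2 .
\]
\end{lemma}

\noindent\emph{Proof.} For a function $\varphi$ of $(x,\eta)$, write $r_j(\varphi)=\varphi(\xi^t_j)-\varphi(\xi_j)-v_{tj}\varphi_\eta(\xi_j)$. Differentiating the minimum gives
\[
\nabla_{\xi_j}V_t=r_j(\nabla\rho),\qquad\nabla^2V_t[h,h]=\sum_jr_j(\nabla^2\rho)[h_j,h_j]-Q^\top A_tQ,
\]
where $Q_j=\{\nabla\rho_\eta(\xi_j^t)-\nabla\rho_\eta(\xi_j)\}^\top h_j$.

All derivatives of $\rho$ of orders two to seven are bounded. For $j\ne t$, the integral form of Taylor's remainder expresses each $r_j$ as $v_{tj}^2$ times a function with three bounded $\tau$-derivatives. For $j=t$, each $r_j$ and its first three $\tau$-derivatives are bounded. Thus $\partial_\tau^lr_j=O(d_{tj}^2)$. In the same way, $|\partial_\tau^lQ_j|\le Cd_{tj}\|h_j\|$. Finally, $\partial_\tau A_t=-A_t\{\partial_\tau W(\xi^t)\}A_t$, so $\|\partial_\tau^lA_t\|\le C$. The bounds follow. \hfill$\square$

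\subsection*{The mean and the form of the correction}

Apart from terms $\ell_0$ and $\ell_1$, the loss $\ell_t$ is $-2y^*F_t(\bar z)$. By (\ref{env}) and Lemma~\ref{l1}, $|F_t'|$ and $|F_t''|$ are at most $C$. The nonconstant cosine coefficients of $F_t$ on $[0,1]$ have absolute sum at most $\|F_t'\|_2/\sqrt3$, by Parseval's identity and the Cauchy--Schwarz inequality. Eq.~(\ref{bias}) therefore gives
\begin{equation}\label{mean}
|\E(\cR-L)|\le CnT\,2^{-n}.
\end{equation}

As a function of $F_t$, the statistic $\widehat{\BC}_t$ is a linear combination of point evaluations in $[0,1]$. It is determined by $y_t$ and it vanishes on constants. By (\ref{size}), its value at $F(\sigma)=e^{\mathrm i\zeta\sigma}$ is at most $6n^{1/2}|\zeta|$ in modulus. Extend $F$ to $\mathbb R$ by an operator that is bounded on both $L^2$ and the Sobolev space $H^2$. Splitting the Fourier integral at $|\zeta|=r\ge1$ gives
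\begin{equation}\label{sob}
|\widehat{\BC}_t(F)|\le Cn^{1/2}\big(r^{3/2}\|F\|_{L^2[0,1]}+r^{-1/2}\|F\|_{H^2[0,1]}\big).
\end{equation}
Take $r=1$. Taylor's formula and the Riesz representation theorem then yield
\begin{equation}\label{rep}
\widehat{\BC}_t=\alpha_tF_t'(0)+\int_0^1\psi_t(\sigma)F_t''(\sigma)\,d\sigma,\qquad|\alpha_t|+\|\psi_t\|_2\le Cn^{1/2},
\end{equation}
where $\alpha_t$ and $\psi_t$ depend only on $y_t$. In particular, $|\widehat{\BC}_t|\le Cn^{1/2}$.

\subsection*{Concentration of the correction}

Fix the data, and let $\xi=(x,\hat\eta(x))$. For arbitrary $|c_t|\le1$, $k_t\in\{1,2\}$ and $\sigma_t\in[0,1]$, put
\[
\Phi_j(x)=\sum_{t\ne j}c_tF_t^{(k_t)}(\sigma_t;x_{-t}).
\]
We claim that
\begin{equation}\label{claim}
\sum_j\sup_{x'}|\Phi_j(x')-\Phi_j(x)|^2\le CT,
\end{equation}
where, in the $j$th term, $x'$ differs from $x$ only in coordinate $j$.

Put $\tau_t=\sigma_t-x_t$. Define a function of the state by $\tilde\Phi=-\sum_tc_t\,\partial_\tau^{k_t+1}V_t(\tau_t;\cdot)$, and let $\tilde\Phi_j$ omit the term $t=j$. By (\ref{env}), $\tilde\Phi_j$ equals $\Phi_j(x)$ at $\xi$, and it equals $\Phi_j(x')$ at $\xi'=(x',\hat\eta(x'))$. We also have $\|\xi'-\xi\|\le C$. Lemmas~\ref{l1} and~\ref{l2} give three facts:
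\begin{itemize}
\item every entry of $\nabla\tilde\Phi(\xi)$ is at most $C$ in absolute value;
\item $\|\nabla\tilde\Phi(\xi)-\nabla\tilde\Phi_j(\xi)\|\le C$;
\item $\|\nabla^2\tilde\Phi_j\|\le C$ on the segment from $\xi$ to $\xi'$.
\end{itemize}
Let $\gamma=\nabla_\eta\tilde\Phi(\xi)$, which does not depend on $j$ and satisfies $\|\gamma\|^2\le CT$. Taylor's theorem gives
\[
\Phi_j(x')-\Phi_j(x)=\gamma^\top v_j(x_j'-x_j)+O(1).
\]
The last bound of Lemma~\ref{l1}, applied to the worst choice of each $x_j'$, proves (\ref{claim}).

By (\ref{rep}), the sum $\sum_{t\ne j}\widehat{\BC}_t$ is $Cn^{1/2}$ times an average of functions $\Phi_j$. The averaging law is the same for all $j$: the triples $(c_t,k_t,\sigma_t)$ are drawn independently, according to the weights $\alpha_t$ and $\psi_t$. Altering $y_j$ affects this sum only through $x_j$, and it changes $\widehat{\BC}_j$ by at most $Cn^{1/2}$. By Jensen's inequality and (\ref{claim}), inequality (\ref{blm}) holds for $\sum_t\widehat{\BC}_t$ with $v=CnT$. Here the clusters are the independent variables.

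\subsection*{The remaining terms and uniformity}

With $\mu_t=\E(x_t)$,
\[
\cR-L=\sum_t\widehat{\BC}_t-2n\,\Xi(x)+\sum_{t,i}\{c(y_{ti})-\E c(y_{ti})\},\qquad\Xi(x)=\sum_t(x_t-\mu_t)\,\vartheta\{\hat\eta_t(x)\}.
\]
The last sum in $\cR-L$ satisfies (\ref{blm}) with $v=CnT$.

To treat $\Xi$, compare the fitting objective at $\hat\Psi$ and at $\Psi=0$. Strong convexity gives $\|\hat\eta\|^2\le CT$. Altering one observation in cluster $j$ moves $x_j$ by some $|\tau|\le1/n$. This changes $\Xi$ by
\[
\tau\,\vartheta(\hat\eta_j)+\gamma^\top v_j(\tau)+O(\tau^2),\qquad\text{where now }\gamma_t=(x_t-\mu_t)\,\vartheta'(\hat\eta_t).
\]
By Lemma~\ref{l1}, the squares of the largest such changes sum to at most $CT/n$ over all $nT$ observations. Hence $2n\Xi$ also satisfies (\ref{blm}) with $v=CnT$.

These three tail bounds, (\ref{mean}) and a union bound prove (\ref{unif}) over the subfamily of size $M$. It remains to compare two close candidates. Put $\epsilon=(nT)^{-4}$. Their values of $L$, and their values of $-2\log f(y|\hat\eta)$, differ by at most $CnT\epsilon$. The difference of their functions $F_t$ has supremum norm at most $\epsilon$ and $H^2$ norm at most $C$. By (\ref{sob}) with $r=\epsilon^{-1/2}$, their corrections differ in total by at most $CTn^{1/2}\epsilon^{1/4}\le C$. This proves (\ref{unif}) over $\mathcal F$. The oracle inequality follows by applying (\ref{unif}) to $\hat m$ and to any competitor. \hfill$\square$

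\section{Proof of Corollary~\ref{c2}}\label{aF}

The upper bound follows by integrating (\ref{unif}) with $M=1$.

For the first lower term, take $Z=0$, $o_t=1$, $b(\eta)=\eta^2/2$, $\vartheta(\eta)=\eta$ and $c=0$. If all responses are independent Bernoulli variables with mean $\mu$, then $L/(nT)=1-2\mu$. The minimax absolute error for estimating $\mu$ from $nT$ observations is of order $(nT)^{-1/2}$.

For the second lower term, put $\epsilon=(2\pi n)^{-6}$ and $H(x)=x/2+\epsilon\cos(\pi nx)$. Take $Z=S=I$, $o=0$, $c=0$, $\vartheta(\eta)=\eta$ and $b'(\eta)=H^{-1}(\eta)-\eta/n$. We have $|H'-1/2|\le2^{-6}$, and $|H^{(k)}|\le2^{-6}$ for $2\le k\le6$. Hence $b''\ge1$, and (\ref{cond}) holds with an absolute $\kappa$. The first-order condition gives $\hat\eta_t=H(x_t)$. With $h(s)=H(s/n)$ and $n\ge2$, we have $|\Delta^nh(0)|=\epsilon2^n$. By (\ref{low}), $\mathcal R(n,T)\ge(2\pi n)^{-6}2^{-n}$.

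The two threshold statements follow by substitution. \hfill$\square$

\end{appendices}
\end{document}
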